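\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Vector Balancing under Deletions:\\ The Beck--Fiala and Koml\'os Bounds Need Polynomial Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy-based compression of attention caches rests on one fact: a stream of vectors can be signed almost as well as a static set, without ever revising a sign. We show that this fails once vectors can be deleted, and we determine the price.

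For vectors with $t$ nonzero entries, keeping discrepancy $\Delta$ requires $\Omega(t/\Delta)$ sign changes per update, even when the updates are fixed in advance. Constant recourse therefore forces discrepancy $\Omega(t)$, although $\widetilde O(\sqrt t)$ is achievable under insertions. For unit vectors in $\R^d$, polylogarithmic $\ell_\infty$ discrepancy requires recourse $\widetilde\Omega(d^{1/8})$. This gives a negative answer, in the Beck--Fiala and Koml\'os settings, to the question of Gupta et al.\ whether near-optimal discrepancy can be maintained with small recourse.

We also give a matching algorithm. For every $\Delta\ge\sqrt t\cdot\mathrm{polylog}$, it handles any fixed deletion order on any biregular set system with recourse $\widetilde O(t/\Delta)$. For uniformly random deletions we obtain polylogarithmic discrepancy and recourse for all unit vectors, answering a second question of Gupta et al. Both the lower bound and the algorithm carry over to softmax attention.
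\end{abstract}

\section{Introduction}

Vector balancing asks for signs $x_i\in\{\pm1\}$ that make $\sum_i x_ia_i$ small. Either sign class, with doubled weights, is then a good summary of the whole set. Kochetkova, Sheth, Han, Zandieh and Kapralov~\cite{KSH25} used this to compress the key-value cache of a transformer. Their algorithm \textsc{BalanceKV} runs the self-balancing walk of~\cite{ALS21} on softmax features of the tokens.

\paragraph{Contexts that shrink.} That approach treats the context as append-only. In that model its main open problem, the space complexity of streaming attention, is now nearly settled over a wide range of parameters~\cite{CFI26}. But contexts are also edited: a retrieved document is withdrawn, or a tool output is dropped. Deleting part of a balanced set leaves an unbalanced one, and restoring the balance means changing signs. Each change moves a token into or out of the compressed cache. The number of changes per update is called the \emph{recourse}.

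\paragraph{Balancing with recourse.} Gupta, Gurunathan, Krishnaswamy, Kumar and Singla~\cite{GGKKS22} asked whether near-optimal discrepancy can be maintained with small recourse. They achieved polylogarithmic discrepancy and recourse for orienting the edges of a graph, where the vectors have two nonzero entries. We show that their result does not extend to unit vectors (the Koml\'os setting) or to general $t$-sparse vectors (the Beck--Fiala setting). For biregular set systems under deletions, the optimal trade-off is
\[
\text{discrepancy}\times\text{recourse}=\widetilde\Theta(t).
\]

\subsection{Related Work}
For $t$-sparse vectors with entries in $[-1,1]$, Beck and Fiala~\cite{BF81} proved discrepancy $O(t)$. Banaszczyk~\cite{B98} proved $\widetilde O(1)$ for unit vectors, and hence $\widetilde O(\sqrt t)$ for sparse ones. The Koml\'os conjecture, which removes the logarithm, was proved in 2026; see~\cite{GFL26,H26} and their references. Under insertions fixed in advance, these bounds hold up to logarithms with no recourse~\cite{ALS21,KRR24,AA26}. Static attention coresets of nearly optimal size are constructed in~\cite{LAK26}.

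The closest work is~\cite{GGKKS22}. For $T$ insertions and deletions in $\R^d$, it obtains near-optimal discrepancy with recourse $O(d\log T)$, even against an adaptive adversary. For general $t$-sparse vectors its polylogarithmic recourse bound covers insertions only. It also proves lower bounds for local search. Akbas and Sra~\cite[Appendix A.2]{AS26} obtain constant dynamic Koml\'os discrepancy, again with recourse $O(d\log T)$. We know of no earlier polynomial lower bound in the Koml\'os or Beck--Fiala setting that applies to all algorithms.

Our algorithms use several known tools. We round with the Gram--Schmidt walk~\cite{BDGL19}, applied to vectors augmented with an identity block as in~\cite{HSSZ24}. We charge ridge leverage scores to a log-determinant, as in online row sampling~\cite{CMP16}. The dyadic schedules follow Bentley and Saxe~\cite{BS80}.

\subsection{Overview of Our Contributions}
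\begin{enumerate}
\item Theorem~\ref{thm:lower} shows that discrepancy $\Delta$ requires recourse $\Omega(t/\Delta)$. It holds for randomized algorithms with unlimited time and memory, on instances of size polynomial in $t$ and $\Delta$. Corollary~\ref{cor:komlos} is the consequence for the Koml\'os problem.
\item Theorem~\ref{thm:upper} matches this bound, up to logarithms, for deletions from any system whose sets are at most a constant factor larger than average.
\item Theorem~\ref{thm:random} shows that uniformly random deletions need only polylogarithmic recourse. This case is posed as open in~\cite[Section 1.2]{GGKKS22}.
\item Section~\ref{sec:attention} applies the results to attention. The balancing guarantee behind \textsc{BalanceKV} needs polynomial recourse. If an additional relative error $\varepsilon$ is allowed, recourse $\widetilde O(1/\varepsilon)$ suffices under both insertions and deletions.
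\end{enumerate}
All our algorithms assume that the updates do not depend on the algorithm's random choices.

\section{Technical Overview}

\subsection{Dynamic Balancing: Formulation and Motivation}
An update inserts an item $i$ with a vector $a_i\in\R^d$, or deletes a live item. The sequence is fixed in advance and revealed one update at a time. After each update the algorithm holds a sign $x_i$ for every live item. Write $w=\sum_{i\text{ live}}x_ia_i$.

An algorithm \emph{has discrepancy $\Delta$} if $\E|w_p|\le\Delta$ for every update sequence, every time and every coordinate $p$. This requirement is weaker than a bound on $\E\|w\|_\infty$, so lower bounds for it are stronger. It \emph{has recourse $R$} if it makes at most $RT$ sign changes in expectation over $T$ updates. In the \emph{deletion-only} problem, $n$ items are given at the start, and recourse means the expected total number of changes divided by $n$.

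A set system is the case $a_i\in\{0,1\}^d$, with one coordinate for each set. Call it \emph{$t$-bounded} if each item lies in at most $t$ sets and each set has at most $nt/d$ items. A biregular system of degree $t$ is $t$-bounded. If the sets are at most a constant factor larger than average, a system of maximum degree $t$ is $O(t)$-bounded.

Throughout, $c,C>0$ are absolute constants that may change between occurrences.

\subsection{The Obstruction: Lines in a Hyperplane}
Changing one sign affects $t$ sets, so one might hope to repair many sets at once. We construct deletions after which this is impossible.

The items are lines in $\F_q^m$, and each point defines the set of lines through it. Thus $t=q$. The adversary deletes all lines inside a random hyperplane $H$. We choose the number of directions so that about $K$ of these lines pass through each point of $H$, where $K$ is a large multiple of $\Delta^2$.

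The algorithm does not know $H$ in advance, so a typical point of $H$ is left with imbalance about $\sqrt K$. \emph{Every surviving line meets $H$ in at most one point.} The points of $H$ must therefore be repaired separately, at a total cost of about $|H|\sqrt K$. Only about $|H|K/t$ lines were deleted, which gives recourse of order $t/\sqrt K$, that is, of order $t/\Delta$.

It remains to show that no signing is well prepared for most hyperplanes. We ensure this by keeping each incidence with probability $1/2$. There are $nt$ such coin flips, enough for a union bound over the $3^n$ partial signings.

\subsection{\textsc{LazyBalance}: Ignoring Small Corrections}
Suppose first that the signs may take real values. After a deletion, regularized least squares gives a correction supported on the surviving items. A determinant argument shows that the squared lengths of all corrections sum to $\widetilde O(d)$. Their $\ell_1$ lengths, which govern the number of sign changes, can be much larger.

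If every set has at most $s$ items, entries smaller than $\beta=\Delta/s$ can be ignored, since they change each set by at most $\Delta$. The remaining entries have total $\ell_1$ length $\widetilde O(d/\beta)=\widetilde O(ds/\Delta)$. For a $t$-bounded system this is $\widetilde O(nt/\Delta)$.

Two difficulties remain. First, a correction may push a sign outside $[-1,1]$. We shrink that sign to make room, but shrinking creates a new imbalance that must also be corrected. One linear system determines all the shrinking factors at once. Second, ignored entries and rounding errors accumulate. We arrange the states in a tree of logarithmic depth, so that each state inherits few errors.

\section{Main Theoretical Results}

\begin{theorem}\label{thm:lower}
For every sufficiently large $t$ and every $\Delta\ge1$, there is a $t$-bounded set system with $d\le n=O(t^3\Delta^4)$ on which every deletion-only algorithm with discrepancy $\Delta$ has recourse $\Omega(t/\Delta)$.
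\end{theorem}

The $n$ items can be inserted first, so the bound also holds for fully dynamic algorithms.

\begin{corollary}\label{cor:komlos}
Let $1\le D\le c\,d^{1/8}$. Every fully dynamic algorithm with discrepancy $D$ for vectors in the unit Euclidean ball of $\R^d$ has recourse $\Omega(d^{1/8}/D)$, already on sequences of length $O(d^{3/2})$.
\end{corollary}

\begin{theorem}\label{thm:upper}
Suppose $a_1,\dots,a_n\in[-1,1]^d$ each have at most $t$ nonzero entries, and each coordinate is nonzero in at most $s$ of them. Let $\Delta\ge C\sqrt t\log^2(nd)$. There is a polynomial-time algorithm that, for every fixed deletion order, keeps $\|w\|_\infty\le\Delta$ at all times with probability at least $1-1/n$. Its expected total number of sign changes is
\[
O\!\left(\frac{ds}{\Delta}\log^5(nd)\right).
\]
In particular, its recourse on $t$-bounded systems is $O((t/\Delta)\log^5(nd))$.
\end{theorem}

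On $t$-bounded systems, then, the Beck--Fiala bound $t$ is the best possible with polylogarithmic recourse, and the bound $\sqrt t$ costs $\sqrt t$ changes per deletion. Both statements hold up to logarithmic factors. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

The lower bound relies on correlated deletions, as the next theorem shows.

\begin{theorem}\label{thm:random}
Let $a_1,\dots,a_n$ have norm at most $1$ in a Hilbert space. Let $\delta\in(0,1/2)$ and $\ell=\log(n/\delta)$. Suppose $\lfloor n/2\rfloor$ items are deleted one at a time, each chosen uniformly from the live items. There is a polynomial-time algorithm that makes $O(\ell^4)$ amortized sign changes per deletion and has the following guarantee. For each fixed time and unit vector $\theta$, we have $|\ip{\theta}{w}|=O(\ell^3)$ with probability at least $1-\delta$.
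\end{theorem}

\subsection{\textsc{Repair}}
A random vector $Z$ is \emph{$\nu$-subgaussian} if $\E e^{\ip\theta Z}\le e^{\nu^2\|\theta\|^2/2}$ for all $\theta$. This implies $\E Z=0$. The parameters $\nu$ add under arbitrary sums. Their squares add when each summand is subgaussian conditionally on the earlier ones.

The Gram--Schmidt walk~\cite{BDGL19} takes vectors $b_i$ of norm at most $1$ and a point $m\in[-1,1]^F$. In polynomial time it returns $x\in\{\pm1\}^F$ such that $\sum_i(x_i-m_i)b_i$ is $\sqrt{40}$-subgaussian. Given vectors $u_i$ of norm at most $1$, let $\textsc{Round}(m)$ denote this walk on the vectors $(\mathbf e_i,u_i)/\sqrt2$. Then
\begin{equation}\label{eq:round}
\Big(x-m,\ \sum_i(x_i-m_i)u_i\Big)\quad\text{is $9$-subgaussian.}
\end{equation}

Fix vectors $a_1,\dots,a_n$ of norm at most $1$, a tolerance $\beta>0$ and a failure probability $\delta$. Set
\[
h=\lfloor\log_2n\rfloor+1,\qquad \nu^2=81(h+1),\qquad \mu=4\nu^2\ln\frac{4nh}{\delta},\qquad u_i=\frac{a_i}{\sqrt{2\mu}}.
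\]
For $U\subseteq[n]$, let $A_Uy=\sum_{i\in U}y_iu_i$ and $M_U=I+A_UA_U^*$. All operators act on the span of the $a_i$.

A \emph{state} on $U$ is a pair $(x,e)$, where $x\in\{\pm1\}^U$ holds the signs and $e\in\R^U$ holds the corrections ignored so far. Algorithm~\ref{alg:repair} turns a state on $U$ into a state on a subset $U'$.

\begin{algorithm}[t]
\caption{$\textsc{Repair}(x,e,U,U')$}\label{alg:repair}
\begin{algorithmic}[1]
\STATE $S\gets U\setminus U'$, \quad $y\gets x+e$, \quad $\Pi\gets A_{U'}^*M_{U'}^{-1}A_{U'}$
\STATE $\alpha_i\gets\ip{u_i}{(M_{U'}^{-1}-M_U^{-1})u_i}$ for $i\in U'$
\STATE Find $\gamma\ge0$ with $\gamma_i^2=\mu\big(\alpha_i+\sum_{j\in U'}\Pi_{ij}^2\gamma_j^2\big)$ for all $i\in U'$
\STATE $F\gets\{i\in U':\gamma_i>\beta/h\}$, \quad $\Gamma\gets\mathrm{diag}(\gamma_i\mathbf 1[i\in F])$
\STATE $\chi\gets A_{U'}^*M_{U'}^{-1}A_Sy_S+\Pi\Gamma y_{U'}$
\STATE Clip each $\chi_i$ to $[-\gamma_i,\gamma_i]$
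\STATE For $i\in U'\setminus F$: \quad $x'_i\gets x_i$, \quad $e'_i\gets e_i+\chi_i$
\STATE For $i\in F$: \quad $m_i\gets(1-\gamma_i)x_i+\chi_i$, \quad $e'_i\gets(1-\gamma_i)e_i$
\STATE $x'_F\gets\textsc{Round}(m)$
\STATE \textbf{output:} $(x',e')$
\end{algorithmic}
\end{algorithm}

The quantities $\alpha,\gamma,F$ depend only on $U$ and $U'$. Write $\chi(y)$ for the linear function of $y$ in line 5, before clipping.

\begin{lemma}\label{lem:repair}
\textsc{Repair} is well defined and has the following properties.
\begin{enumerate}
\item[(a)] $\|e'\|_\infty\le\|e\|_\infty+\beta/h$.
\item[(b)] The expected number of sign changes is at most $(2\mu h/\beta)(\ln\det M_U-\ln\det M_{U'})$.
\item[(c)] Put $\tilde y=(I-\Gamma)y_{U'}+\chi(y)$. The linear map $(y,A_Uy)\mapsto(\tilde y,A_{U'}\tilde y)$ has norm at most $1$.
\item[(d)] The linear functional $(y,A_Uy)\mapsto\chi_i(y)$ has squared norm at most $2\gamma_i^2/\mu$.
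\end{enumerate}
\end{lemma}

\subsection{\textsc{LazyBalance}}
Let $U_r$ be the live set after $r$ deletions. For $r\ge1$, let $r^-$ be $r$ with its lowest nonzero binary digit cleared. \textsc{LazyBalance} computes
\[
(x^0,e^0)=(\textsc{Round}(0),0),\qquad (x^r,e^r)=\textsc{Repair}(x^{r^-},e^{r^-},U_{r^-},U_r),
\]
and holds the signs $x^r$ at time $r$. It runs in polynomial time and needs only the inner products of the input vectors.

\begin{theorem}\label{thm:lazy}
Let $a_1,\dots,a_n$ have norm at most $1$ and span a space of dimension at most $d$. Let $\beta>0$, $\delta\in(0,1/2)$ and $\ell=\log(n/\delta)$. For every fixed deletion order:
\begin{enumerate}
\item[(i)] $\|e^r\|_\infty\le\beta$ for all $r$.
\item[(ii)] For each $r$ and each unit vector $\theta$, with probability at least $1-\delta$,
\[
\Big|\sum_{i\in U_r}(x_i^r+e_i^r)\ip{\theta}{a_i}\Big|\le C\ell^2.
\]
\item[(iii)] The expected total number of sign changes is at most $(C/\beta)\min\{n\ell^2,\,d\ell^5\}$.
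\end{enumerate}
\end{theorem}

\section{Consequences for Attention}\label{sec:attention}
We absorb the usual temperature factor into the keys $k_i$ and the query $z$. Let these have norm at most $r$, and let the values $v_i\in\R^{d_v}$ have norm at most $1$. Put
\[
Z(z)=\sum_{i\text{ live}}e^{\ip z{k_i}},\qquad E(z)=\sum_{i\text{ live}}x_ie^{\ip z{k_i}}v_i.
\]
Keeping one sign class and doubling it changes the attention numerator by $\pm E(z)$. The case $v_i=1$ gives the denominator. Under insertions, the \textsc{SoftmaxBalance} routine of~\cite{KSH25} achieves $\|E(z)\|=\widetilde O(\sqrt{d_v}\,e^{r^2})$ for each fixed query, without changing any sign.

\begin{corollary}\label{cor:attention}
Consider a fixed sequence of $T$ token insertions and deletions.
\begin{enumerate}
\item[(a)] Let $r=1$, let all $v_i=1$, let the keys lie in $\R^d$, and let $1\le D\le c\,d^{1/8}$. An algorithm that guarantees $\E|E(z)|\le D$ for every sequence, time and query has recourse $\Omega(d^{1/8}/D)$.
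\item[(b)] For every $\varepsilon\in(0,1]$ there is a polynomial-time algorithm with recourse $O(\ell^3/\varepsilon)$, where $\ell=\log(Td_v/\delta)$. For each fixed time and query, with probability at least $1-\delta$,
\[
\|E(z)\|\le C\ell^3\sqrt{d_v}\,e^{r^2}+\varepsilon Z(z).
\]
\end{enumerate}
\end{corollary}

The recourse in (b) does not depend on $r$ or on the key dimension. Both parts concern traffic into and out of the compressed cache, with the other tokens kept available in slower storage. They are not bounds on total space.

\section{Conclusion}
Under deletions, the Beck--Fiala and Koml\'os problems have no near-optimal solution with polylogarithmic recourse. For deletions from $t$-bounded systems we have determined the trade-off up to logarithms. Three questions remain open. Does recourse $\widetilde O(t/\Delta)$ suffice for sets of very different sizes, or when insertions are interleaved with deletions? What is the best exponent in Corollary~\ref{cor:komlos}? How much more can an adaptive adversary force?

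\begin{thebibliography}{99}
\bibitem{AA26} I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{AS26} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
\bibitem{ALS21} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
\bibitem{B98} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms} 12, 1998.
\bibitem{BDGL19} N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing} 15, 2019.
\bibitem{BF81} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1981.
\bibitem{BS80} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms} 1, 1980.
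\bibitem{CFI26} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{CMP16} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
\bibitem{GN10} D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
\bibitem{GFL26} S. Guo, E. X. Fang and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
\bibitem{GGKKS22} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar and S. Singla. Online discrepancy with recourse for vectors and graphs. SODA, 2022. arXiv:2111.06308.
\bibitem{HSSZ24} C. Harshaw, F. S\"avje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association} 119, 2024.
\bibitem{H26} L. Hollom. Proving the Koml\'os conjecture slowly. arXiv:2611.03427, 2026.
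\bibitem{KSH25} E. Kochetkova, K. Sheth, I. Han, A. Zandieh and M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS, 2025. arXiv:2502.07861.
\bibitem{KRR24} J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. STOC, 2024.
\bibitem{LAK26} E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{T95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES} 81, 1995.
\bibitem{Tr12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 2012.
\end{thebibliography}

\appendix
\section{Full Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Apply Theorem~\ref{thm:lazy} to the vectors $a_i/\sqrt t$, with $\beta=\Delta/(2s)$ and $\delta=1/(2n^2d)$. Take a union bound over the $d$ coordinates and the $n+1$ times. With probability at least $1-1/n$, for all $p$ and $r$,
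\[
|w_p|\le\Big|\sum_{i\in U_r}(x^r_i+e^r_i)(a_i)_p\Big|+\beta s\le C\sqrt t\,\ell^2+\Delta/2\le\Delta.
\]
Part (iii) bounds the expected number of changes by $O(ds\,\ell^5/\Delta)$, and $\ell=O(\log(nd))$. \qed

\subsection{Theoretical Guarantees of \textsc{Repair}}
\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Abbreviate $A'=A_{U'}$, $M'=M_{U'}$ and $M=M_U=M'+A_SA_S^*$.

\emph{The procedure is well defined.} Since $I\preceq M'\preceq M$, both $\alpha_i$ and $\Pi_{ii}$ lie in $[0,1/(2\mu)]$. Let $Q_{ij}=\Pi_{ij}^2$. As $0\preceq\Pi\preceq I$,
\[
\sum_jQ_{ij}=(\Pi^2)_{ii}\le\Pi_{ii}\le\frac1{2\mu}.
\]
So $\mu Q$ is symmetric and entrywise nonnegative, with row sums at most $1/2$. Line 3 therefore has the unique solution $(\gamma_i^2)_i=\sum_{j\ge0}(\mu Q)^j\mu\alpha$, and
\begin{equation}\label{eq:gamma}
\max_i\gamma_i^2\le2\mu\max_i\alpha_i\le1,\qquad \sum_i\gamma_i^2\le2\mu\sum_i\alpha_i.
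\end{equation}
After clipping, $|m_i|\le(1-\gamma_i)+\gamma_i=1$, so \textsc{Round} receives a valid input.

(a) Outside $F$ we have $|\chi_i|\le\gamma_i\le\beta/h$. On $F$ we have $|e_i'|\le|e_i|$.

(b) Only signs in $F$ can change. For $i\in F$, \eqref{eq:round} gives $\E x_i'=m_i$, so
\[
\Pr[x_i'\ne x_i]=|m_i-x_i|/2\le\gamma_i\le(h/\beta)\gamma_i^2.
\]
By \eqref{eq:gamma}, it suffices to bound $\sum_i\alpha_i$. Using $A'A'^*=M'-I$,
\begin{align*}
\sum_i\alpha_i&=\tr\big((M'^{-1}-M^{-1})(M'-I)\big)\\
&\le\tr(I-M^{-1}M')\le\ln\det M-\ln\det M'.
\end{align*}
The last step applies $1-\lambda\le-\ln\lambda$ to the eigenvalues of $M^{-1}M'$, which are positive.

(c) The orthogonal projection of a pair $(b,b')$ onto the subspace $\{(f,A'f):f\in\R^{U'}\}$ has first component
\[
b+A'^*M'^{-1}(b'-A'b).
\]
Take $b=(I-\Gamma)y_{U'}$ and $b'=A_Uy$. Then $b'-A'b=A_Sy_S+A'\Gamma y_{U'}$, so the projection is $(\tilde y,A'\tilde y)$. Finally, $\|(b,b')\|\le\|(y,A_Uy)\|$, because $0\preceq\Gamma\preceq I$.

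(d) Put $f=M'^{-1}u_i$, $g=M^{-1}u_i$ and $\omega=f-g$. Then
\[
\chi_i(y)=\ip f{A_Sy_S}+\sum_j\Pi_{ij}\Gamma_{jj}y_j.
\]
From $M'f=Mg$ we get $M'\omega=A_SA_S^*g$. Rewrite the first term as
\[
\ip f{A_Sy_S}=\ip{A_S^*g}{y_S}-\ip{A'^*\omega}{y_{U'}}+\ip{\omega}{A_Uy}.
\]
As a functional of $(y,A_Uy)$, it has squared norm at most
\begin{align*}
\|A_S^*g\|^2+\|A'^*\omega\|^2+\|\omega\|^2&=\ip g{M'\omega}+\ip\omega{M'\omega}\\
&=\ip f{M'\omega}=\ip{u_i}\omega=\alpha_i.
\end{align*}
The second term has squared norm at most $\sum_j\Pi_{ij}^2\gamma_j^2$. Their sum therefore has squared norm at most $2(\alpha_i+\sum_j\Pi_{ij}^2\gamma_j^2)=2\gamma_i^2/\mu$.
\end{proof}

\subsection{Theoretical Guarantees of \textsc{LazyBalance}}
\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
The edges $(r^-,r)$ form a tree on $\{0,\dots,n\}$ with root $0$ and depth at most $h$. Part (i) follows from Lemma~\ref{lem:repair}(a).

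\paragraph{Discrepancy.} Fix $r$, and let $0=r_0,\dots,r_k=r$ be its path from the root. Let $L_j$ be the contraction in Lemma~\ref{lem:repair}(c) for the edge $(r_{j-1},r_j)$. It is deterministic, because the deletion order is fixed. Let $\eta_j$ be the vector \eqref{eq:round} produced by the call to \textsc{Round} at $r_j$, padded with zeros. Define
\[
\xi_0=\eta_0,\qquad \xi_j=L_j\xi_{j-1}+\eta_j.
\]
Each $\xi_j$ has the form $(\hat y^j,A_{U_{r_j}}\hat y^j)$. Given the past, $\eta_j$ is $9$-subgaussian. Hence $\xi_j$ is $9\sqrt{j+1}$-subgaussian, and in particular $\nu$-subgaussian.

On the edge $(r_{j-1},r_j)$, Lemma~\ref{lem:repair}(d) gives
\[
\Pr\big[|\chi_i(\hat y^{j-1})|>\gamma_i\big]\le2e^{-\mu/(4\nu^2)}=\frac{\delta}{2nh}.
\]
(If $\gamma_i=0$, the functional vanishes.) With probability at least $1-\delta/2$, none of these events occurs on the path.

When \textsc{Repair} does not clip, $x'+e'$ equals $\tilde y$ plus the rounding error. So if none of the events occurs, induction on $j$ shows that nothing is clipped on the path and that $\hat y^j=x^{r_j}+e^{r_j}$.

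With probability at least $1-\delta/2$ we also have $|\ip\theta{A_{U_r}\hat y^k}|\le\nu\sqrt{2\ln(4/\delta)}=O(\ell)$. Multiplying by $\sqrt{2\mu}=O(\ell)$ proves (ii).

\paragraph{Sign changes.} The order $0,1,\dots,n$ is a preorder traversal of the tree. Walking from each $r-1$ to $r$ along the tree thus uses every edge at most twice in total. All nodes on the walk from $r-1$ to $r$ are at most $r$, so their signings are defined on $U_r$. By the triangle inequality, the number of actual changes is at most twice the number made inside all calls to \textsc{Repair}.

Divide the edges into $h$ classes according to the value of $r-r^-$. Within one class, the intervals $(r^-,r]$ are disjoint. The quantity $\ln\det M_{U_r}$ is nonnegative and nonincreasing in $r$. So its drops over one class sum to at most $\Lambda=\ln\det M_{[n]}$. By Lemma~\ref{lem:repair}(b), the expected total is at most $4\mu h^2\Lambda/\beta$. Part (iii) now follows from the two bounds
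\[
\Lambda\le\sum_i\|u_i\|^2\le\frac n{2\mu},\qquad \Lambda\le d\ln(1+n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
Write $V_Bx=\sum_{i\in B}x_ia_i$. In this proof \textsc{Round} uses the vectors $a_i$. Let $\kappa=C\ell$ and $L=\lceil C\ell^3\rceil$ with $C$ large.

\paragraph{Algorithm.} Let $J$ be the largest integer with $L2^J\le n$, or $J=0$ if $n<L$. Partition the items uniformly at random into groups $G_0,\dots,G_J$, with $|G_j|=L2^j$ for $j<J$. Then $|G_J|\le2L2^J$.

Whenever the number of deletions is a multiple of $2^j$, re-sign the live part $B_j$ of $G_j$ by $\textsc{Round}(m^j)$. Groups are processed in decreasing order of $j$. Take $m^J=0$. For $j<J$, let $S_j$ be the items of $G_{j+1}\cup\dots\cup G_J$ deleted since the last multiple of $2^{j+1}$. Let $m^j$ be $W_jx_{S_j}$ clipped to $[-1,1]$, where $x_{S_j}$ holds the last signs of these items and
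\[
N_j=L\kappa I+V_{B_j}V_{B_j}^*,\qquad W_j=V_{B_j}^*N_j^{-1}V_{S_j}.
\]
The amortized number of changes is at most $\sum_j|G_j|/2^j=O(\ell^4)$.

\paragraph{The signed sum.} Fix a time $r$, and let $r_j$ be $r$ rounded down to a multiple of $2^j$. Let $B_j,S_j,m^j$ and the signs $x^j$ refer to the re-signing of $G_j$ at time $r_j$. Put $\eta_j=x^j-m^j$. An item of $B_j$ deleted during $(r_j,r]$ lies in exactly one $S_{j'}$ with $j'<j$. Hence $w=\sum_jV_{B_j}x^j-\sum_{j<J}V_{S_j}x_{S_j}$. If nothing is clipped, this becomes
\begin{equation}\label{eq:w}
w=\sum_{j\le J}V_{B_j}\eta_j-\sum_{j<J}L\kappa N_j^{-1}V_{S_j}x_{S_j}.
\end{equation}

\paragraph{Spectral bounds.} Let $\Sigma=\frac1n\sum_ia_ia_i^*$. For a uniformly random set $B$ of size $k$, with probability at least $1-2ne^{-c\kappa}$,
\[
\tfrac12k\Sigma-\kappa I\preceq V_BV_B^*\preceq\tfrac32k\Sigma+\kappa I.
\]
This is the matrix Bernstein inequality~\cite{Tr12}, which also holds for sampling without replacement~\cite{GN10}. It is applied to the outer products of the vectors $(k\Sigma+2\kappa I)^{-1/2}a_i$, whose squared norms are at most $1/(2\kappa)$.

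Given its size, each $B_j$ is a uniformly random set. For $j<J$, that size is at least $L2^j/4$ except with probability $e^{-cL}$. Each $S_j$ is empty or lies in a uniformly random set of size $2^j$. So with probability at least $1-\delta/2$, for all $j<J$,
\[
V_{S_j}V_{S_j}^*\preceq\frac{12}L\big(V_{B_j}V_{B_j}^*+\kappa I\big)+\kappa I\preceq\frac{12}LN_j.
\]
Fix a partition and a deletion order for which this holds. Then
\[
\|W_j\|\le\sqrt{12/L},\qquad\|L\kappa N_j^{-1}V_{S_j}\|\le\sqrt{12\kappa}.
\]

\paragraph{Concentration.} Define unclipped vectors by $\hat x^J=\eta_J$ and $\hat x^j=W_j\hat x_{S_j}+\eta_j$. We claim that each $\hat x^j$ is $18$-subgaussian, by downward induction. If this holds for larger indices, then $W_j\hat x_{S_j}$ has parameter at most $18J\sqrt{12/L}\le(2\ln(8n/\delta))^{-1/2}$, and $\eta_j$ has parameter $9$. This proves the claim.

The same estimate shows that, with probability at least $1-\delta/4$, all coordinates of all $W_j\hat x_{S_j}$ lie in $[-1,1]$. In that case nothing is clipped and $\hat x=x$. With $\hat x$ in place of $x$, the right side of \eqref{eq:w} is subgaussian with parameter $9(J+1)+18J^2\sqrt{12\kappa}=O(\ell^{5/2})$. A tail bound with failure probability $\delta/4$ completes the proof. \qed

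\subsection{Proof of Corollary~\ref{cor:attention}(b)}
We use the feature map of~\cite{KSH25}, $\varphi(k)=(k^{\otimes j}/\sqrt{j!})_{j\ge0}$. The vectors $a_i=e^{-r^2/2}\varphi(k_i)\otimes v_i$ have norm at most $1$, and their inner products are explicit.

Maintain buckets with a binary counter. At the $j$th insertion, the live items among the last $j-j^-$ insertions form a new bucket, which replaces their old buckets. Each item joins $O(\log T)$ buckets, and $O(\log T)$ buckets exist at any time. A bucket sees only deletions, in an order fixed in advance. Run \textsc{LazyBalance} on each bucket, with $\beta=\varepsilon$ and failure probability $\delta/(Td_v)$. By Theorem~\ref{thm:lazy}(iii), a bucket of size $m$ costs $O(m\ell^2/\varepsilon)$ changes, including those made when it is created. This gives the recourse bound.

Apply Theorem~\ref{thm:lazy}(ii) to each current bucket and each direction $\varphi(z)\otimes\mathbf e_j$. These directions have norm at most $e^{r^2/2}$. With probability at least $1-\delta$,
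\[
\Big\|\sum_i(x_i+e_i)e^{\ip z{k_i}}v_i\Big\|\le C\ell^3\sqrt{d_v}\,e^{r^2}.
\]
Since $|e_i|\le\varepsilon$, removing the $e_i$ changes the sum by at most $\varepsilon Z(z)$. \qed

\section{Lower Bound}\label{app:lower}

\subsection{The Set System}
Let $q$ be a sufficiently large prime, let $m\ge3$, and let $K$ be an integer with $16\le K\le q^{m-2}$. Fix $s=qK$ distinct vectors of $\F_q^m$ with first coordinate $1$. Any two of them are linearly independent. The items are all affine lines $X$ whose direction $u_X$ is one of these vectors. The coordinates are the points $p\in\F_q^m$. Each point lies on exactly $s$ items, and
\[
d=q^m,\qquad n=sq^{m-1}=Kd,\qquad sd=qn.
\]
We will choose $a_{pX}\in\{0,1\}$ for $p\in X$, and set $a_{pX}=0$ otherwise. Item $X$ has the vector $a_X=(a_{pX})_p$.

For $g$ uniform in $\F_q^m$, let $I_X=\mathbf 1[\ip g{u_X}=0]$. For the lines through a fixed point, these indicators are pairwise independent with mean $1/q$. For $x\in\{0,\pm1\}^n$, put
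\[
Y_p(x,g)=\sum_{X\ni p}a_{pX}\,x_X\,I_X.
\]
Call $p$ \emph{rich} for $x$ if $x_X\ne0$ for at least $s/2$ lines through $p$. Call $p$ \emph{exceptional} for $x$ if it is rich and $\E_g|Y_p(x,g)|<\sqrt K/100$.

\begin{lemma}\label{lem:thin}
The entries $a_{pX}$ can be chosen so that every $x\in\{0,\pm1\}^n$ has at most $d/4$ exceptional points.
\end{lemma}

\begin{proof}
For $p\in X$, take $a_{pX}=(1+\epsilon_{pX})/2$ with independent uniform signs $\epsilon_{pX}$. Fix $x$ and a rich point $p$. Consider
\[
\Phi=\E_g|Y_p-\E_gY_p|
\]
as a function of the signs $(\epsilon_{pX})_{X\ni p}$, extended to real arguments. It is convex, and $\Phi\le2\E_g|Y_p|$.

\emph{Lipschitz constant.} Adding a vector $b$ to the argument changes $Y_p$ by $\frac12\sum_Xb_Xx_XI_X$. By pairwise independence, this has standard deviation at most $\|b\|_2/(2\sqrt q)$. So $\Phi$ is $1/(2\sqrt q)$-Lipschitz.

\emph{Mean.} Let $N$ count the lines $X\ni p$ with $x_X\ne0$ and $I_X=1$. Then $\E N\ge K/2\ge8$ and $\mathrm{Var}\,N\le\E N$. Chebyshev's inequality gives $\Pr[N\ge K/4]\ge1/2$, so $\E\sqrt N\ge\sqrt K/4$.

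For fixed $g$, the quantity $Y_p-\E_gY_p$ is a constant plus the symmetric sum $\frac12\sum_X\epsilon_{pX}x_X(I_X-1/q)$. Dropping the constant cannot increase the expected absolute value. Khintchine's inequality $\E|\sum_i\epsilon_ib_i|\ge\|b\|_2/\sqrt2$ then gives
\[
\E_\epsilon\Phi\ge\frac{1-1/q}{2\sqrt2}\,\E\sqrt N\ge\frac{\sqrt K}{24}.
\]

\emph{Concentration.} Talagrand's inequality~\cite{T95} states that a convex $\lambda$-Lipschitz function of independent uniform signs deviates from its mean by $\tau$ or more with probability at most $Ce^{-c\tau^2/\lambda^2}$. If $p$ is exceptional, then $\Phi<\sqrt K/50$. This has probability at most $Ce^{-cqK}=Ce^{-cs}$.

Different points use disjoint sets of signs, so these events are independent. The probability that some $x$ has more than $d/4$ exceptional points is therefore at most
\[
3^n\,2^d\,(Ce^{-cs})^{d/4}\le(6C)^ne^{-cqn/4}.
\]
Here we used $d\le n$ and $sd=qn$. The bound is below $1$ once $q$ exceeds an absolute constant.
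\end{proof}

\subsection{The Deletion Sequence}
\begin{proposition}\label{prop:lower}
Let $\Delta\ge1$ and $K=\lceil(800\Delta)^2\rceil\le q^{m-2}$. On the system of Lemma~\ref{lem:thin}, every algorithm with discrepancy $\Delta$ makes $\Omega(nq/\Delta)$ sign changes in expectation for some deletion order.
\end{proposition}

\begin{proof}
The adversary plays $\lfloor q^2/8\rfloor$ independent rounds. In each round it draws $g\in\F_q^m$ and $b\in\F_q$ uniformly, sets $H=\{p:\ip gp=b\}$, and deletes all live lines contained in $H$. The whole sequence can be drawn in advance. We allow $g=0$, so that the following facts hold exactly.
\begin{itemize}
\item The event $p\in H$ has probability $1/q$ and is independent of $g$.
\item A line $X\ni p$ lies in $H$ if and only if $p\in H$ and $I_X=1$.
\item A line not contained in $H$ meets $H$ in at most one point.
\end{itemize}

Fix a round. Let $x$ and $x'$ be the signings before and after it, with value $0$ on deleted lines. Let $w$ and $w'$ be the corresponding signed sums, and let $F$ be the number of sign changes in the round. For $p\in H$,
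\[
w'_p=w_p-Y_p(x,g)+\sum_{X\ni p,\ X\not\subseteq H}a_{pX}(x'_X-x_X).
\]
Each line appears in the last sum for at most one $p\in H$. Therefore
\begin{equation}\label{eq:flips}
2F\ge\sum_{p\in H}|Y_p(x,g)|-\sum_{p\in H}\big(|w_p|+|w'_p|\big).
\end{equation}
The discrepancy guarantee holds for every fixed deletion sequence. Conditioning on all the adversary's choices, we see that the second sum has expectation at most $2\Delta\,\E|H|=2\Delta d/q$.

In one round a given line lies in $H$ with probability $q^{-2}$. So each line has been deleted before the current round with probability at most $1/8$. By Markov's inequality, each point is rich for $x$ with probability at least $3/4$. By Lemma~\ref{lem:thin}, the expected number of rich points that are not exceptional is at least $d/2$.

The algorithm is online, so $x$ is independent of the current pair $(g,b)$. Hence
\[
\E\sum_{p\in H}|Y_p(x,g)|=\frac1q\,\E_x\sum_p\E_g|Y_p(x,g)|\ge\frac{d\sqrt K}{200q}\ge\frac{4\Delta d}q.
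\]
Now \eqref{eq:flips} gives $\E F\ge\Delta d/q$. Summing over the rounds and using $d=n/K$, the expected total is $\Omega(\Delta dq)=\Omega(nq/\Delta)$. Some fixed sequence attains at least this expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a prime $q\in[t/2,t]$, let $K=\lceil(800\Delta)^2\rceil$, and take the least $m\ge3$ with $q^{m-2}\ge K$. The system is $t$-bounded, because $s=nq/d$. Also $d<q^3K$, so $n=Kd=O(t^3\Delta^4)$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:komlos} and Corollary~\ref{cor:attention}(a)]
Choose a prime $q\in[d^{1/4}/2,d^{1/4}]$ and take $m=4$, padding with zero coordinates. Put $\Delta=2D\sqrt q$. If the constant in $1\le D\le c\,d^{1/8}$ is small enough, then $q$ is large and $K\le q^2$. Insert the $n\le q^6$ vectors $a_X/\sqrt q$, which have norm at most $1$, and then delete as in Proposition~\ref{prop:lower}. There are at most $2n$ updates.

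Discrepancy $D$ for the scaled vectors implies discrepancy $\Delta$ for the set system. The recourse is therefore $\Omega(q/\Delta)=\Omega(d^{1/8}/D)$.

For attention, use the same scaled vectors as keys. Since $a_{pX}\in\{0,1\}$,
\[
E(\mathbf e_p)-E(0)=\big(e^{1/\sqrt q}-1\big)\sum_{X\text{ live}}a_{pX}x_X.
\]
The factor in parentheses is at least $1/\sqrt q$. So expected error $D$ on the queries $0,\mathbf e_1,\dots,\mathbf e_d$ gives discrepancy $2D\sqrt q=\Delta$ for the set system, and the same bound follows.
\end{proof}

\end{document}
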